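# The Price of Consistency in Axiomatic Attribution for Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The inclusion AUC measures how well an attribution method ranks players. Li et al. (2026a) traced failures of the Shapley value under this metric to linearity, and proposed nonlinear methods that keep the axioms of consistency and equal treatment. We determine how well any method that keeps these axioms can do. On monotone games, the best worst-case ratio between the optimal AUC and the AUC of a consistent method is exactly $R=1.1796\ldots$, the real root of $4R^2(R-1)=1$. Adding equal treatment raises it to exactly $\sqrt2$. On nonnegative games with at most $n$ players, the two ratios are $\sqrt n/2+O(1)$ and exactly $n-1$. The lower bounds hold however ties are broken. The matching methods use explicit tie-breaking rules and satisfy the efficiency axiom. In contrast, semi-values, the $p$-norm methods and the egalitarian least core all have ratio $\Omega(n/\log n)$ on monotone games.

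## 1 Introduction

The Shapley value (Shapley, 1953) and the semi-values (Dubey et al., 1981) are often used to rank features or training data. A ranking is then scored by its inclusion AUC: the players are added in order, and the utilities of the resulting coalitions are summed (Petsiuk et al., 2018).

However, the Shapley ranking need not maximize this score, even with three players (Hama et al., 2023). Broader negative results were obtained from the null space of linear methods (Bilodeau et al., 2024; Wang et al., 2024; Li et al., 2026a,b). Li et al. (2026a) therefore dropped linearity and efficiency, and introduced $p$-norm methods that satisfy consistency, equal treatment, monotonicity and translation invariance. One can also set the axioms aside and optimize the AUC directly (Møller et al., 2026). In particular, Chi et al. (2026) encode an optimal ranking as a vector of scores, and bound the loss of semi-values on submodular games in terms of curvature.

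These works leave open how close to the optimal AUC a nonlinear method can come while keeping the remaining axioms. We know of no earlier lower bound on this loss that covers all consistent methods.

**Our contributions.** We determine the optimal worst-case ratio in five settings.

| Games | Required axioms | Tie-breaking | Optimal ratio | Theorem |
|---|---|---|---|---|
| monotone | consistency | best | $R=1.1796\ldots$ | 4.2, 4.3 |
| monotone | consistency, equal treatment | best | $\sqrt2$ | 4.4 |
| nonnegative | consistency, equal treatment | best | $n-1$ | 4.4 |
| nonnegative | consistency | best | $\sqrt n/2+O(1)$ | 4.5 |
| monotone | consistency | worst | $\sqrt{n/2}+O(1)$ | 4.6 |

The first row is the main result. Two further results relate these limits to existing methods.

- Every semi-value has ratio $\Omega(n/\log n)$ on monotone games, so there is much to gain by dropping linearity. The $p$-norm methods and the egalitarian least core obey the same lower bound (Theorem 4.1).
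- A consistent method that is optimal on a game and on all its extensions by dummy players must satisfy efficiency on that game. If the game is convex, the method must agree there with the egalitarian least core (Theorem 4.7).

## 2 Background

### 2.1 Notation

A game is a function $U\colon 2^{[n]}\to\mathbb R$ with $n\ge2$. An attribution method $\phi$ assigns a vector $\phi(U)\in\mathbb R^n$ to every game. We write $x(S)=\sum_{i\in S}x_i$, and $⟦\cdot⟧$ is the indicator. For a ranking $\pi$, let $S_t(\pi)$ be its first $t$ players, and put
$$\mathrm{AUC}(\pi;U)=\sum_{t=1}^nU(S_t(\pi)),\qquad \mathrm{OPT}(U)=\max_\pi\mathrm{AUC}(\pi;U).$$
A vector $\mathbf x$ *induces* $\pi$ if $x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$. For $U\ge0$, define
$$\rho(\phi;U)=\frac{\mathrm{OPT}(U)}{\max\{\mathrm{AUC}(\pi;U):\phi(U)\text{ induces }\pi\}},$$
with $0/0=1$. A lower bound on $\rho$ thus holds for every tie-breaking rule. Replacing the maximum in the denominator by a minimum defines $\bar\rho$. For a class of games, $\rho$ and $\bar\rho$ denote suprema over the class.

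Let $\mathcal N_n$ be the nonnegative games with at most $n$ players. Let $\mathcal M_n\subseteq\mathcal N_n$ be those that are *monotone*, meaning $U(S)\le U(T)$ for $S\subseteq T$, and let $\mathcal M=\bigcup_n\mathcal M_n$. On $\mathcal M_n$, every ranking is within a factor $n$ of optimal.

### 2.2 Axioms in Cooperative Game Theory

A player is a *dummy of value $c$* if all its marginal contributions equal $c$. For a game $U$ on a player set $K$ and $\mathbf c\in\mathbb R^m$, the game $U\oplus\mathbf c$ appends $m$ dummies:
$$(U\oplus\mathbf c)(S)=U(S\cap K)+\sum_{j\in S\setminus K}c_j.$$
We use the axioms as formulated by Li et al. (2026a).

- **Consistency**: $\phi(U\oplus\mathbf c)=(\phi(U),\mathbf c)$.
- **Equal Treatment**: two players receive the same score if exchanging them leaves $U$ unchanged.
- **Monotonicity**: a player whose marginal contributions are all nonnegative (nonpositive) receives a nonnegative (nonpositive) score.
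- **Efficiency**: the scores sum to $U([n])-U(\emptyset)$.
- **Translation Invariance**: adding a constant to $U$ does not change $\phi(U)$.

Consistency strengthens the null player out property of Derks and Haller (1999).

### 2.3 Existing Attribution Methods

A *semi-value* gives each player its expected marginal contribution to a random coalition. The coalition contains each other player independently with probability $\theta$, and $\theta$ is drawn from a fixed distribution on $[0,1]$.

For $p\in(1,\infty]$, the *$p$-norm method* $\phi^p$ minimizes the $\ell_p$ norm of $(b+x(S)-U(S))_{S\subseteq[n]}$ over $(\mathbf x,b)$. The *egalitarian least core* $\phi^{\mathrm{ELC}}$ minimizes $\max_{S\subsetneq[n]}[U(S)-U(\emptyset)-x(S)]$ subject to efficiency. Both return the optimal $\mathbf x$ of least Euclidean norm.

The *core* consists of the efficient vectors with $x(S)\ge U(S)-U(\emptyset)$ for all $S$. Because $S=\emptyset$ is allowed above, $\phi^{\mathrm{ELC}}(U)$ is the least-norm point of the core whenever the core is nonempty. All these methods are consistent (Li et al., 2026a).

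## 3 Motivations

### 3.1 Ranking with Dummy Players

Let $U$ be a game on $K$, with $|K|=k$. For a ranking $\sigma$ of $K$, define
$$g_\sigma(t,c)=U(S_t(\sigma))+c(k-t),\qquad h_\sigma(c)=\max_{0\le t\le k}g_\sigma(t,c).$$
Given $\mathbf c\in\mathbb R^m$, put
$$D=\tfrac12\sum_{i,j}\max(c_i,c_j)+\tfrac12\sum_jc_j,\qquad F(\sigma)=\mathrm{AUC}(\sigma;U)+\sum_jh_\sigma(c_j)+D.$$
If $\mathbf c\ge0$, then $\max(c_i,c_j)\ge\sqrt{c_ic_j}$, and so
$$D\ge z^2/2\quad\text{where }z=\sum_j\sqrt{c_j}.\tag{1}$$

**Lemma 3.1.** *Let $\pi$ be a ranking for $U\oplus\mathbf c$ that orders $K$ by $\sigma$ and places $t_j$ players of $K$ before dummy $j$. Then*
$$\mathrm{AUC}(\pi;U\oplus\mathbf c)\le\mathrm{AUC}(\sigma;U)+\sum_jg_\sigma(t_j,c_j)+D\le F(\sigma).$$
*The first inequality is an equality if the dummies appear in nonincreasing order of value.*

*Proof.* The game $U$ contributes $\mathrm{AUC}(\sigma;U)$ at the positions of $K$, and $U(S_{t_j}(\sigma))$ at the position of $j$. If $j$ is the $\ell_j$-th dummy, it belongs to $(k-t_j)+(m+1-\ell_j)$ prefixes. The sum $\sum_j(m+1-\ell_j)c_j$ is largest when the dummies are sorted, and then equals $D$. ∎

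### 3.2 What Consistency Commits a Method To

A consistent method scores $K$ without knowing which dummies will be appended.

**Lemma 3.2.** *Let $\phi$ be consistent, let $\phi(U)$ induce $\sigma$, and let $c$ differ from every entry of $\phi(U)$. Put $t=|\{i:\phi_i(U)>c\}|$ and $W=U\oplus c\mathbf 1_m$. Every ranking induced by $\phi(W)$ has AUC at most*
$$\mathrm{OPT}(U)+m\,g_\sigma(t,c)+c\,m(m+1)/2.$$

*Proof.* The players of $K$ that precede each dummy are exactly those in $\{i:\phi_i(U)>c\}=S_t(\sigma)$. Apply Lemma 3.1. ∎

Conversely, one vector of scores can place every possible dummy optimally along $\sigma$. Let $\hat u$ be the least concave majorant of $u_t=U(S_t(\sigma))$, $0\le t\le k$, and define
$$x^\sigma_{\sigma(t)}=\hat u_t-\hat u_{t-1}.$$
These scores sum to $U(K)-U(\emptyset)$. Using such slopes as priorities is a classical idea in scheduling chains of jobs (see Sidney, 1975).

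**Lemma 3.3.** *Sort the players by $(\mathbf x^\sigma,\mathbf c)$. Break ties by placing dummies first and ordering $K$ by $\sigma$. The resulting ranking has AUC equal to $F(\sigma)$.*

*Proof.* A dummy of value $c$ is preceded by $t^*=|\{i:x_i^\sigma>c\}|$ players of $K$. By concavity, $t^*$ maximizes $\hat u_t+c(k-t)$. It is an endpoint or a point where the slope strictly decreases, so $\hat u_{t^*}=u_{t^*}$. Since $\hat u\ge u$, we get $g_\sigma(t^*,c)=h_\sigma(c)$. Apply Lemma 3.1. ∎

Every game $W$ can be written as $U\oplus\mathbf c$, where $K$ is its set of non-dummy players. We call $U$ the *reduced game*. All our methods give each dummy its value and score $K$ using $U$ alone, so they are consistent. Choices among maximizers are made lexicographically. If $K$ is empty, every induced ranking is optimal. As $|K|=1$ is impossible, we assume $k\ge2$ in the upper bounds.

In summary, the task is to choose one $\sigma$ for which $F(\sigma)$ is nearly maximal for all $\mathbf c$ at once.

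## 4 Main Results

### 4.1 How Far from Optimal Are the Existing Methods

**Theorem 4.1.** *If $\phi$ is a semi-value, $\phi^{\mathrm{ELC}}$, or $\phi^p$ for a fixed $p\in(1,\infty]$, then $\rho(\phi;\mathcal M_n)=\Omega(n/\log n)$.*

This is within a logarithmic factor of the guarantee of an arbitrary ranking. Proofs not given in this section are in Appendix A.

### 4.2 A Pathological Example Induced by Consistency

From now on, $R$ is the real root of $4R^2(R-1)=1$, and $r=R-1$. Substitution shows that $1/6<r<1/5$.

**Theorem 4.2.** *Every consistent method satisfies $\rho(\phi;\mathcal M)\ge R$.*

The example offers two inclusion curves. One rises steadily and has the larger area. The other jumps to its final value, which creates a better position for dummies.

*Proof.* Let $k$ be large and $\ell=\lfloor k/(2R)\rfloor$. Partition $[k]$ into $X$ and $Y$ with $|X|=\ell$, and define the monotone game
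$$U(S)=\max\big\{\,|S\cap X|,\ \ |S|\cdot⟦X\subseteq S⟧,\ \ k\cdot⟦Y\subseteq S⟧\,\big\}.$$

Suppose $\sigma$ ends in $X$. Let $j<\ell$ players of $X$ precede the last player of $Y$. The final $\ell-j+1$ prefixes have utility $k$, and the others have utility at most $j$. Hence $\mathrm{AUC}(\sigma;U)\le k(\ell+1)$.

Suppose $\sigma$ ends in $Y$. Then $U(S_t(\sigma))\le t$ for all $t$, with equality if $X$ comes first. Together, the two cases give $\mathrm{OPT}(U)=k(k+1)/2$.

If every ranking induced by $\phi(U)$ ends in $X$, then
$$\rho(\phi;U)\ge\frac{k+1}{2(\ell+1)}=R-o(1).$$

Otherwise, $\phi(U)$ induces some $\sigma$ that ends in $Y$. Choose $c\in(1-1/k,1)$ that is not an entry of $\phi(U)$. Put $n=\lfloor2Rk\rfloor$, $m=n-k$ and $W=U\oplus c\mathbf 1_m$. Since $g_\sigma(t,c)\le k$ for all $t$, Lemma 3.2 bounds the AUC of every ranking induced by $\phi(W)$ by
$$\frac{k(k+1)}2+mk+\frac{m(m+1)}2=\frac{n(n+1)}2.$$
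Ranking $Y$, then the dummies, then $X$ gives
$$k(\ell+1)+m(k+c\ell)+\frac{c\,m(m+1)}2=\frac{n^2-k^2}2+n\ell+O(k)=\frac{n^2+k^2}2+O(k).$$
Therefore $\rho(\phi;W)\ge1+1/(4R^2)-o(1)=R-o(1)$. ∎

### 4.3 An Optimal Consistent Attribution Method

The example suggests weighing the area under the inclusion curve against the largest rectangle beneath it. For a monotone reduced game, translated so that $U(\emptyset)=0$, define
$$a(\sigma)=\mathrm{AUC}(\sigma;U)-\tfrac12U(K),\qquad b(\sigma)=\max_{0\le t\le k}\,(k-t)\,U(S_t(\sigma)),$$
$$\Phi(\sigma)=\max\big\{a(\sigma),\ (1-r)\,a(\sigma)+2r\,b(\sigma)\big\}.$$
The method $\phi^\star$ chooses a maximizer $\sigma$ of $\Phi$ and gives $K$ the scores $\mathbf x^\sigma$. If the reduced game is not monotone, it returns the Shapley value.

**Theorem 4.3.** *The method $\phi^\star$ satisfies consistency, monotonicity, efficiency and translation invariance. On every $W\in\mathcal M$, with ties broken as in Lemma 3.3, its ranking has AUC at least $\mathrm{OPT}(W)/R$.*

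Thus a consistent method can guarantee a fraction $1/R=0.8477\ldots$ of the optimum, and no larger fraction.

### 4.4 Equal Treatment, Nonnegative Games and Ties

Let $\phi^{=}$ divide $U(K)-U(\emptyset)$ equally among the non-dummy players. Its ties are broken by placing dummies first and ordering $K$ optimally for $U$.

**Theorem 4.4.** *Every method that satisfies consistency and equal treatment has*
$$\rho(\phi;\mathcal M)\ge\sqrt2\quad\text{and}\quad\rho(\phi;\mathcal N_n)\ge n-1.$$
*The method $\phi^=$ attains both bounds. It satisfies consistency, equal treatment, efficiency and translation invariance.*

The ratio $\sqrt2$ is also attained under all five axioms: use $\phi^=$ when the reduced game is monotone, and the Shapley value otherwise.

**Theorem 4.5.** *Let $n\ge3$. Every consistent method has $\rho(\phi;\mathcal N_n)\ge\frac12\sqrt{n+1}$. There is a method, depending on $n$, that satisfies consistency, monotonicity, efficiency and translation invariance and has*
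$$\rho(\phi;\mathcal N_n)\le\frac{n+1}{2\sqrt n}+1.$$

These methods convey part of the ranking through tie-breaking, and $\phi^=$ conveys the whole order of $K$ in this way. No consistent method has a constant ratio without control over ties.

**Theorem 4.6.** *Every consistent method has $\bar\rho(\phi;\mathcal M_n)\ge\sqrt{n/2}-2$. Some method that satisfies consistency, monotonicity, efficiency and translation invariance has $\bar\rho(\phi;\mathcal M_n)\le\sqrt{n/2}+2$ for all $n$.*

### 4.5 When Consistency Costs Nothing

Call $\phi$ *exact at $U$* if $\phi(U\oplus\mathbf c)$ induces an optimal ranking for every $m\ge0$ and $\mathbf c\in\mathbb R^m$. A game is *convex* if $U(S)+U(T)\le U(S\cup T)+U(S\cap T)$ for all $S,T$.

**Theorem 4.7.** *Let $\phi$ be consistent. If $\phi$ is exact at $U$, then $\phi(U)$ is efficient. If $U$ is convex, then $\phi$ is exact at $U$ if and only if $\phi(U)=\phi^{\mathrm{ELC}}(U)$.*

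The "if" direction is essentially the Sidney decomposition (Sidney, 1975; Fokkink et al., 2019). Our contribution here is the two necessity statements.

### 4.6 Optimization

Computing $\phi^\star$ does not require enumerating rankings. Let $a^*(T)$ be the largest $a(\sigma)$ among rankings with prefix $T$. One forward and one backward longest-path computation on the subset lattice give all these values. Then
$$\max_\sigma\Phi(\sigma)=\max_{T\subseteq K}\max\big\{a^*(T),\ (1-r)a^*(T)+2r(k-|T|)U(T)\big\}.$$
Including the detection of dummies, this takes $O(n2^n)$ operations, which is the size of the matrix that defines $\phi^p$.

## 5 Conclusion

On monotone games, moving beyond semi-values improves the attainable ratio from $\Omega(n/\log n)$ to $\sqrt2$. Dropping equal treatment improves it to $R$, and consistency prevents any further gain. On nonnegative games, consistency alone rules out a constant ratio. All our upper bounds hold with efficiency imposed. The bounds concern deterministic methods with access to the whole game, and we leave the optimal ratios for randomized methods open.

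## A Missing Proofs

In the upper bounds, $\mathrm{ALG}$ denotes the AUC of the method's ranking on $W$. Our methods are translation invariant, and subtracting $\min W$ from $W$ cannot decrease the ratio. We therefore assume $\min W=0$.

For monotone $W$, this gives $U(\emptyset)=0$, $U(K)>0$ and $\mathbf c\ge0$. Any $v,w\in[0,h]$ with $h>0$ satisfy $v+w\le h+vw/h$. Taking $v=U(S_t(\tau))$ and $w=c(k-t)$ shows that, for every ranking $\tau$ and $c\ge0$,
$$h_\tau(c)\le h+c\,b(\tau)/h\quad\text{whenever }h\ge\max\{U(K),ck\}.\tag{2}$$
Also, $a(\tau)$ is the area under the piecewise linear inclusion curve. This curve is nondecreasing, so $b(\tau)\le a(\tau)$.

For general $W\ge0$, translate $U$ so that $\min U=0$. Then $W=U\oplus\mathbf c+\sum_jc_j^-$, where $c^-=\max(-c,0)$. Lemmas 3.1 and 3.3 hold for $W$ after replacing $g,h,D$ by
$$\tilde g=g+kc^-,\qquad\tilde h=h+kc^-,\qquad\tilde D=D+m\sum_jc_j^-\ge0.$$
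Moreover,
$$0\le\tilde g_\sigma(t,c)-U(S_t(\sigma))\le k|c|,\tag{3}$$
and the upper bound is attained at $t=0$ or $t=k$.

### Proof of Theorem 4.1

Let $X,Y,Z$ be disjoint sets of $q\ge2$ players each, and let
$$U(S)=⟦X\subseteq S,\ S\cap Y\ne\emptyset,\ S\cap Z\ne\emptyset⟧.$$
Put $p'=p$ if $\phi=\phi^p$ with $p$ finite, and $p'=1$ otherwise. We claim that $\phi_y(U)\le4\cdot2^{-q/p'}$ for all $y\in Y$.

**Semi-values.** Given $\theta$, the player $y$ is pivotal with probability at most $\theta^q(1-\theta)^{q-1}\le4^{1-q}$.

**The egalitarian least core.** Giving $1$ to a single player of $X$ yields a core vector. Since removing $y$ from the grand coalition leaves utility $1$, every core vector has $x_y=0$.

**The case $p=\infty$.** Take distinct $y,y'\in Y$ and distinct $w,w'\in Z$. The sets $X\cup\{y,w\}$ and $X\cup\{y',w'\}$ have utility $1$, while $X\cup\{y,y'\}$ and $X\cup\{w,w'\}$ have utility $0$. Any function $b+x(S)$ has the same sum on both pairs, so its error is at least $1/2$. The constant $1/2$ attains this error, so $\phi^\infty(U)=\mathbf 0$.

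**The case $p<\infty$.** Take norms under a uniformly random $S$, and let $L$ be the optimal approximation. Comparing it with the zero function gives $\|L\|_p\le2\|U\|_p\le2\cdot2^{-q/p}$. Hence
$$\phi_y^p(U)=\mathbb E[L\mid y\in S]-\mathbb E[L\mid y\notin S]\le2\|L\|_1\le4\cdot2^{-q/p}.$$

Now let $n$ be large, take $q=\lceil p'\log_2(8n^2)\rceil$, and append $n-3q$ dummies of value $n^{-2}$. By consistency, all of them precede $Y$. The game $U$ therefore contributes at most $3q$ to the AUC, and the dummies contribute at most $1$. The optimum is at least $n-q-1$. ∎

### Proof of Theorem 4.3

**Axioms.** Consistency, efficiency and translation invariance hold by construction. The Shapley value satisfies monotonicity. If $U$ is monotone, then $\hat u$ is nondecreasing and $\mathbf x^\sigma\ge0$. A player of $K$ with only nonpositive marginal contributions would then be a dummy, which is impossible. So monotonicity holds.

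**One dummy.** Let $\sigma$ maximize $\Phi$, and let $\tau$ be any ranking of $K$. Since $a\le\Phi\le Ra$, we have $E:=Ra(\sigma)-a(\tau)\ge0$. We claim that
$$h_\tau(c)\le R\,h_\sigma(c)+\sqrt{2rcE}\quad\text{for all }c\ge0.\tag{4}$$
At $c=0$, both $h_\tau$ and $h_\sigma$ equal $U(K)$. For $c>0$, put $h=h_\sigma(c)\ge\max\{U(K),ck\}$ and
$$(\alpha,\beta,\alpha',\beta',e)=\frac c{h^2}\big(a(\sigma),b(\sigma),a(\tau),b(\tau),E\big).$$
Thus $e=R\alpha-\alpha'$. By (2), $h_\tau(c)\le(1+\beta')h$. It therefore suffices to prove
$$(\beta'-r)^2\le2re\quad\text{when }\beta'\ge r.\tag{5}$$

The definition of $h$ gives $U(S_t(\sigma))\le h-c(k-t)$. Hence $a(\sigma)\le hk-ck^2/2\le h^2/(2c)$ and $b(\sigma)\le h^2/(4c)$. That is, $\alpha\le1/2$ and $\beta\le1/4$. These bounds, together with $\Phi(\tau)\le\Phi(\sigma)\le Ra(\sigma)$, yield
$$(1-r)\alpha'+2r\beta'\le\min\big\{R\alpha,\ (1-r)\alpha+r/2\big\}.$$
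The left side is at least $R\beta'$ and the right side is at most $1/2$, so $\beta'\le s:=1/(2R)$. Put $\kappa=R/(1-r)<3/2$. The two terms of the minimum give, respectively,
$$e/r\ge2\beta'-\alpha'\qquad\text{and}\qquad e/r\ge\alpha'+\kappa(2\beta'-\tfrac12).\tag{6}$$
For the second inequality, we used $e=R(\alpha-\alpha')+r\alpha'$.

When $\beta'\le1/4$, average the two inequalities in (6). When $\beta'\ge1/4$, use the second one with $\alpha'\ge\beta'$. This gives $e/r\ge L(\beta')$, where
$$L(y)=\begin{cases}y+\kappa(y-\frac14),&r\le y\le\frac14,\\[2pt] y+2\kappa(y-\frac14),&\frac14\le y\le s.\end{cases}$$
Since $(y-r)^2$ is convex and $L$ is affine on each piece, it remains to check $(y-r)^2\le2r^2L(y)$ at three points.

- At $y=r$, we have $L(r)>\frac16-\frac32\cdot\frac1{12}>0$.
- At $y=\frac14$, we have $0<\frac14-r<r/2$, so $(\frac14-r)^2<r^2/2$.
- At $y=s$, the identity $2s-\frac12=(1-r)/(2R)$ gives $L(s)=s+\frac12$. The equation defining $R$ says that $r=s^2$, so $2s(1+s^2)=1$. This rearranges to $(1-s)^2=s^2(2s+1)$. Multiplying by $s^2$ gives $(s-r)^2=2r^2L(s)$.

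This proves (5), and hence (4).

**All dummies.** Sum (4) over the dummies and apply (1):
$$R\,F(\sigma)-F(\tau)\ \ge\ E-z\sqrt{2rE}+\frac{rz^2}2=\Big(\sqrt E-z\sqrt{r/2}\Big)^2\ge0.$$
Lemmas 3.1 and 3.3 now give $\mathrm{OPT}(W)\le\max_\tau F(\tau)\le R\,F(\sigma)=R\cdot\mathrm{ALG}$. ∎

### Proof of Theorem 4.4

**Lower bounds.** Both examples combine substitute players with dummies, as does the example of Hama et al. (2023). Equal treatment ties all players of $U$, so $t\in\{0,k\}$ in Lemma 3.2.

Let $U(S)=k⟦S\ne\emptyset⟧$ on $k$ players. Append $m=\lfloor\sqrt2k\rfloor$ dummies of a value $c\in(1-1/k,1)$ that differs from the common score. Every induced ranking has AUC at most
$$k^2+mk+m(m+1)/2=(2+\sqrt2)k^2+O(k).$$
Placing the dummies after exactly one player of $K$ gives $(2+2\sqrt2)k^2+O(k)$. The ratio tends to $\sqrt2$.

Next let $U(S)=⟦|S|=1⟧$ on two players. Append $n-2$ dummies of value $c>0$, and let $c\to0$ while avoiding the common score. Every induced ranking has AUC at most $1+o(1)$. Placing the dummies between the two players gives at least $n-1$.

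**Axioms.** Two exchangeable players are either both non-dummies or dummies of the same value, so $\phi^=$ satisfies equal treatment. The other three axioms are immediate.

Its ranking earns $V:=\mathrm{OPT}(U)$ from $K$. It places each dummy at the better of $t=0$ and $t=k$, because $g_\sigma(0,c)\ge g_\sigma(k,c)$ exactly when $c\ge(U(K)-U(\emptyset))/k$.

**Monotone games.** Put $\gamma(c)=\max\{U(K),ck\}$. Since $b(\tau)\le V\le kU(K)$, we have $\gamma(c)\ge\sqrt{cV}$, and (2) gives $h_\tau(c)\le\gamma(c)+\sqrt{cV}$. Hence
$$\mathrm{OPT}(W)\le V+\sum_j\gamma(c_j)+D+z\sqrt V.\tag{7}$$
The first three terms sum to $\mathrm{ALG}$. By (1),
$$\mathrm{ALG}\ge V+z\sqrt V+z^2/2\ge(1+\sqrt2)\,z\sqrt V.$$
Therefore $\mathrm{OPT}(W)\le\sqrt2\cdot\mathrm{ALG}$.

**Nonnegative games.** Put $\tilde\gamma(c)=\max\{\tilde g_\sigma(0,c),\tilde g_\sigma(k,c)\}$, which does not depend on $\sigma$. By (3), $\tilde\gamma(c)\ge k|c|$. Every nonempty $S$ has $U(S)\le V$, so (3) also gives $\tilde h_\tau(c)\le\tilde\gamma(c)+V$. Thus $\mathrm{OPT}(W)\le\mathrm{ALG}+mV$. Finally, $V\le\mathrm{ALG}$ and $m\le n-2$. ∎

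### Proof of Theorem 4.5

**Lower bound.** Put $k=\lfloor n/2\rfloor+1$, $m=n-k$ and $\eta=2(k-1)/\sqrt{n+1}\le k-1$. Define $U$ on $[k]$ by $U([t])=1$ for $1\le t<k$, $U(\{k\})=\eta$, and $U=0$ elsewhere. Then $\mathrm{OPT}(U)=k-1$.

A ranking that starts with $k$ has AUC $\eta$. If all induced rankings start with $k$, the ratio is $\frac12\sqrt{n+1}$. Otherwise, some induced $\sigma$ has $U(S_t(\sigma))\le1$ for all $t$. Append $m$ dummies of value $c>0$, and let $c\to0$ while avoiding the entries of $\phi(U)$. Lemma 3.2 bounds the method's AUC by $n-1+o(1)$. Placing player $k$ first and the dummies next gives at least $(m+1)\eta$, and
$$\frac{(m+1)\eta}{n-1}=\frac{2\lfloor n/2\rfloor\lceil n/2\rceil}{(n-1)\sqrt{n+1}}\ge\frac{\sqrt{n+1}}2.$$

**The method.** If $k>n$, use the Shapley value. Otherwise put $M=n-k$ and $\lambda=(n+1)/(2\sqrt n)$, so that $\lambda\ge1$ and $\lambda^2\ge k(M+1)/n$. With $\min U=0$, define
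$$G_j(\sigma)=\mathrm{AUC}(\sigma;U)+j\,h_\sigma(0).$$
Let $\sigma_0$ maximize $G_0$ and let $\sigma_1$ maximize $G_M$. Take $\sigma=\sigma_0$ if $G_M(\sigma_1)\le\lambda G_M(\sigma_0)$, and $\sigma=\sigma_1$ otherwise. Return $\mathbf x^\sigma$.

**The ratio.** In the second case, $h_{\sigma_1}(0)>h_{\sigma_0}(0)\ge U(\emptyset)$. The peak of $\sigma_1$ is then at a nonempty prefix, so $h_{\sigma_1}(0)\le G_0(\sigma_1)$. As $h_{\sigma_0}(0)\ge G_0(\sigma_0)/k$,
$$(M+1)G_0(\sigma_1)\ge G_M(\sigma_1)>\lambda G_M(\sigma_0)\ge\lambda\frac nkG_0(\sigma_0).$$
Hence $G_0(\sigma_0)\le\lambda G_0(\sigma_1)$.

In both cases, $G_j(\tau)\le\lambda G_j(\sigma)$ for all $\tau$ and $j\in\{0,M\}$. Since $G_j$ is affine in $j$, this extends to $j=m\le M$. Put $B=k\sum_j|c_j|+\tilde D$. By (3) and Lemma 3.3, $\mathrm{ALG}\ge\max\{G_m(\sigma),B\}$. By (3) and Lemma 3.1,
$$\mathrm{OPT}(W)\le\max_\tau G_m(\tau)+B\le(\lambda+1)\,\mathrm{ALG}.$$

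**Axioms.** Only monotonicity needs an argument. Let $t^-$ and $t^+$ be the first and last maximizers of $u_t=U(S_t(\sigma))$. The scores are nonnegative at positions $t\le t^+$ and nonpositive at positions $t>t^-$.

Suppose a player with only nonnegative marginal contributions is at position $t>t^+$. Moving it to position $t^++1$ raises the AUC by at least $u_{t^+}-u_t>0$ and preserves the prefix $S_{t^+}(\sigma)$.

Suppose a player with only nonpositive marginal contributions is at position $t\le t^-$. Moving it to position $t^-$ raises the AUC by at least $u_{t^-}-u_t\ge u_{t^-}-u_{t-1}>0$ and preserves $S_{t^-}(\sigma)$.

Either move would increase both $G_0$ and $G_M$, one of which $\sigma$ maximizes. ∎

### Proof of Theorem 4.6

**Lower bound.** The bound is trivial for $n\le18$. Otherwise put $m=\lfloor\sqrt{2n}-5/2\rfloor$ and $k=n-m$, so that $m(m+3)/2\le k$. Let $U(S)=⟦S=[k]⟧$, and append $m$ dummies of value $c=\max\{0,\min_i\phi_i(U)\}$.

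If the minimum score is negative, every induced ranking has AUC $1$. If not, some induced ranking places all dummies just before the last player of $K$, and has AUC $1+cm(m+3)/2$. In both cases, some induced ranking has AUC at most $1+ck$. Placing all dummies first or all last gives at least $m\max\{1,ck\}$. The ratio is thus at least $m/2\ge\sqrt{n/2}-2$.

**Upper bound.** Use the Shapley value if $U$ is not monotone. Otherwise choose an optimal $\sigma$ for $U$, and measure utility in units of $U(K)$. Give $K$ scores that sum to $1$, decrease strictly along $\sigma$, and lie in $I=[(1-\delta)/k,(1+\delta)/k]$, where $\delta\in(0,1)$ depends only on $k$. The axioms hold as in Theorem 4.3.

Consider any induced ranking. A dummy with $c_j\notin I$ has $g_\sigma(t_j,c_j)=\gamma(c_j)$. Each of the $m'$ dummies with $c_j\in I$ has $g_\sigma(t_j,c_j)\ge0$ and $\gamma(c_j)\le1+\delta$. By (7),
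$$\mathrm{OPT}(W)\le\mathrm{ALG}+z\sqrt V+(1+\delta)m'.$$
Since $V\ge1$, we have $m'\le z\sqrt V\sqrt{k/(1-\delta)}$. Also, $\mathrm{ALG}\ge V+z^2/2\ge\sqrt2\,z\sqrt V$. The ratio is therefore at most
$$1+\frac1{\sqrt2}+\frac{1+\delta}{\sqrt{1-\delta}}\sqrt{\frac k2},$$
which is below $\sqrt{k/2}+2$ for small enough $\delta$. ∎

### Proof of Theorem 4.7

Write $\mathbf x=\phi(U)$. Translating $U$ does not change the optimal rankings, so we keep $\mathbf x$ fixed and assume $U(\emptyset)=0$.

**Efficiency.** Suppose $\phi$ is exact at $U$. Put $T_c=\{i:x_i>c\}$ and $f(c)=\max_S[U(S)-c|S|]$. Let $c$ differ from all entries of $\mathbf x$. Compare the bound of Lemma 3.2 with a ranking that places all $m$ dummies right after a set $S$. Letting $m\to\infty$ shows that $T_c$ attains $f(c)$.

The function $f$ is continuous, vanishes for large $c$, and has derivative $-|T_c|$ away from the entries of $\mathbf x$. Hence $f(c)=\sum_i\max(x_i-c,0)$, which gives $U(T_c)=x(T_c)$. Taking $c$ below all entries proves efficiency.

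**Necessity for convex games.** We use the following result (Fujishige, 1980; see also Dutta and Ray, 1989). A convex game with $U(\emptyset)=0$ has a nonempty core, whose least-norm point $\mathbf x^*$ satisfies $x^*(T_c^*)=U(T_c^*)$ for every set $T_c^*=\{i:x_i^*>c\}$. Since $U(S)\le x^*(S)$ for all $S$, the set $T_c^*$ attains $f(c)$.

Away from the entries of $\mathbf x$, the function $f$ is differentiable, so all its maximizing sets have the same size. By convexity, $T_c\cup T_c^*$ is one of them. Hence $T_c=T_c^*$ for all but finitely many $c$, and $\mathbf x=\mathbf x^*=\phi^{\mathrm{ELC}}(U)$.

**Sufficiency for convex games.** The game $W=U\oplus\mathbf c$ is convex, and $\mathbf y=(\mathbf x^*,\mathbf c)$ lies in its core. Let $B_1,B_2,\dots$ be the classes of equal score in decreasing order, and put $C_\ell=B_1\cup\dots\cup B_\ell$. Then $y(C_\ell)=W(C_\ell)$. For $X\subseteq B_\ell$, define
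$$d_\ell(X)=y(C_{\ell-1}\cup X)-W(C_{\ell-1}\cup X)\ge0.$$
Convexity gives
$$W(S)=\sum_\ell\big[W(S\cap C_\ell)-W(S\cap C_{\ell-1})\big]\le y(S)-\sum_\ell d_\ell(S\cap B_\ell).$$
For any ranking $\pi$, it follows that
$$\mathrm{AUC}(\pi;W)\le\sum_ty(S_t(\pi))-\sum_\ell\sum_Xd_\ell(X),$$
where $X$ ranges over the nonempty prefixes of $\pi$ restricted to $B_\ell$. Now sort $\pi$ by $\mathbf y$, keeping the order within each class. The first sum does not decrease, the double sum is unchanged, and the inequality becomes an equality. Thus $\mathbf y$ induces an optimal ranking. ∎
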